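\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathfrak B}
\newcommand{\I}{\mathcal I}
\newcommand{\Y}{\mathcal Y}
\newcommand{\nr}{{n_{\mathrm r}}}
\newcommand{\ny}{{n_{\mathrm y}}}
\newcommand{\nw}{{n_{\mathrm w}}}
\newcommand{\np}{{n_{\mathrm p}}}
\newcommand{\ord}{\bm n(\B)}
\newcommand{\lag}{\bm l(\B)}
\newcommand{\inp}{\bm m(\B)}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}[remark]{Example}

\title{An Elementary Proof of the Continuous-Time\\ LPV Fundamental Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

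\begin{document}
\maketitle

\begin{abstract}
A single, sufficiently rich trajectory can take the place of a model. Schmitz and Verhoek recently established this for continuous-time \emph{linear parameter-varying} (LPV) systems with Leibniz-affine scheduling dependence and identity leading output coefficient: a Gramian of the data represents all sufficiently regular trajectories, provided that its depth exceeds the lag and it meets a rank condition. Their argument passes through LPV realization theory and a Fundamental Lemma for time-invariant systems. We prove the full theorem by a dimension count, using only linear algebra and the initial value problem for linear differential equations with constant coefficients. Their coprimeness hypothesis is not needed. We also show that the rank condition is necessary when the system equation has degree at least one and its leading output coefficient is the identity for every scheduling value.
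\end{abstract}

\section{Introduction}
Data-driven analysis and control work with measured trajectories where classical methods work with a model. Much of the field rests on the \emph{Fundamental Lemma} of Willems et al.~\cite{willems}, by which the windows of one persistently excited trajectory span the finite-horizon behavior of a controllable, discrete-time, \emph{linear time-invariant} (LTI) system. Markovsky and D\"orfler~\cite{markovsky} replaced controllability and excitation by a rank condition on the input--output data. Continuous-time versions were obtained in, e.g.,~\cite{lopez,rapisarda,schmitz}. The version in~\cite{schmitz} stores the data and their derivatives in a Gramian matrix, and it has since been used to compute image representations~\cite{othmane,reis}.

For \emph{linear parameter-varying} (LPV) systems, discrete-time representations are due to Verhoek and co-authors~\cite{verhoek21,verhoek26}. Schmitz and Verhoek~\cite[Thm.~5]{sv} joined the two lines of work in a Fundamental Lemma for continuous-time LPV systems with \emph{Leibniz-affine} scheduling dependence. They embed the LPV behavior in an LTI behavior and then take two substantial steps. The first shows that both behaviors have the same order and lag~\cite[Lem.~3]{sv}. It uses a state construction, an LPV Kalman decomposition~\cite{petreczky17}, an observability argument from~\cite{verhoek26}, and a minimality theorem~\cite{petreczky23}. The second is an LTI identifiability result~\cite[Prop.~4]{sv}, obtained by factoring the Gramian through a minimal realization and adapting the proof of~\cite[Thm.~22]{schmitz}. The later LTI study~\cite{reis} works with the same factorization, and we know of no other proof of the LPV theorem.

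Our main contribution is a proof that needs neither step. The system equation and its derivatives form a matrix $M$ that annihilates the Gramian $\Gamma$, and the theorem follows as soon as $\rank\Gamma\geq\dim\ker M$. For this inequality it is enough to bound the order and the lag \emph{from below}. Lower bounds do not require constructing or minimizing a realization: they can be read off from the trajectories with zero input and zero scheduling. A second, separate contribution concerns the necessity of the rank condition, which is left open in~\cite{sv}. Under the hypotheses of~\cite{sv}, we prove necessity for equations of degree at least one and show that it can fail in degree zero.

The tools themselves are known. Comparing the rank of a data matrix with the dimension of a space containing its columns is the principle behind~\cite{markovsky}, and $M$ is the banded Toeplitz matrix familiar from discrete-time kernel representations. The augmented signal is taken from~\cite{verhoek26,sv}, and freezing the scheduling is a standard LPV device~\cite{toth}. What we add is the observation that one frozen system supplies everything the count requires.

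Section~\ref{s:prob} fixes the system class. Sections~\ref{s:behav} and~\ref{s:emb} state one lemma each, on the complexity and on the matrix $M$. The Fundamental Lemma and its converse follow in Section~\ref{s:fl}, and Section~\ref{s:conc} concludes. Appendices~A--C contain the complete proof of the Fundamental Lemma, and Appendix~D that of the converse.

\subsubsection*{Notation}
Throughout, $\I$ is a bounded open interval and $t_0\in\I$ is fixed. We write $W^{k,s}$ for the Sobolev spaces on $\I$, $\col$ for vertical stacking, $\otimes$ for the Kronecker product, and $\Gamma^\dagger$ for the Moore--Penrose inverse. The $k$th distributional derivative of $f$ is $f^{(k)}$, and
\[
\Lambda_L(f):=\col(f,f^{(1)},\dots,f^{(L-1)}).
\]
As in~\cite{sv}, a prime marks an augmented signal and never a derivative.

\section{Problem description}\label{s:prob}
A Leibniz-affine LPV system relates a signal $w:\I\to\R^\nw$ to a scheduling signal $p:\I\to\R^\np$ by
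\begin{equation}\label{eq:kernel}
\sum_{i=0}^{\nr}\Big(R_{i,0}\,w^{(i)}+\sum_{j=1}^{\np}R_{i,j}\,(p_jw)^{(i)}\Big)=0,
\end{equation}
with constant real matrices $R_{i,j}$. We call $\nr$ the \emph{degree} of the kernel representation~\eqref{eq:kernel}. The matrices are unknown, and one solution $(w,p)$ has been measured. The task is to decide from this measurement whether another pair $(\bar w,\bar p)$ is a solution.

\section{LPV behaviors \& their complexity}\label{s:behav}
This section recalls the definitions of~\cite{sv} and states the lower bounds on which our proof rests.

\subsection{Weak Solutions, Inputs and Outputs}
The \emph{behavior} $\B$ consists of all $(w,p)\in L^2(\I,\R^\nw)\times L^\infty(\I,\R^\np)$ that satisfy~\eqref{eq:kernel} weakly, i.e., in the sense of distributions. Write $w=\col(u,y)$, with a maximally free input $u$ of dimension $\inp$ and an output $y$ of dimension $\ny=\nw-\inp$.\footnote{We take $\ny\geq1$. If $\ny=0$, there is no equation, condition~\eqref{eq:rank} says that $\Gamma$ is invertible, and Theorem~\ref{thm:fl} is trivial.} Split $R_{i,j}=\begin{bmatrix}-B_{i,j}&A_{i,j}\end{bmatrix}$ in the same way.

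\begin{assumption}\label{ass}
Equation~\eqref{eq:kernel} has $\ny$ rows, and $A_{\nr,0}=I_\ny$.
\end{assumption}

This is one part of~\cite[Assumption~1]{sv}. The other parts ask that $A_{\nr,j}=0$ for $j\geq1$ and that the input and output polynomials be generically coprime. Our proof of the Fundamental Lemma uses neither.

\subsection{Order and Lag}
The \emph{lag} $\lag$ is the least degree of an equation of the form~\eqref{eq:kernel}, with any number of rows, whose behavior is $\B$. The \emph{order} $\ord$ is the least state dimension of a representation
\begin{equation}\label{eq:ss}
x^{(1)}=\mathsf A(p)x+\mathsf B(p)u,\qquad y=\mathsf C(p)x+\mathsf D(p)u
\end{equation}
with manifest behavior $\B$ (and $\ord=\infty$ if there is none). The scheduling dependence in~\eqref{eq:ss} is static: the matrices are functions of the current value $p(t)$.

\begin{lemma}\label{lem:bounds}
Under Assumption~\ref{ass}, $\ord\geq\nr\ny$ and $\lag\geq\nr$.
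\end{lemma}

\section{The LTI embedding as a matrix}\label{s:emb}
Following~\cite{verhoek26,sv}, we attach to each pair $(w,p)$ the augmented signal $w':=\col(w,p\otimes w)$, which has $q:=\nw(1+\np)$ components. With $R'_i:=\begin{bmatrix}R_{i,0}&\cdots&R_{i,\np}\end{bmatrix}$, equation~\eqref{eq:kernel} reads $\sum_{i=0}^\nr R'_i\,(w')^{(i)}=0$. This change of notation is all that we need from the embedding. For $L\geq\nr+1$, define
\begin{equation*}
M:=\begin{bmatrix}
R'_0&\cdots&R'_\nr&&\\
&\ddots&&\ddots&\\
&&R'_0&\cdots&R'_\nr
\end{bmatrix}\in\R^{(L-\nr)\ny\times Lq}.
\end{equation*}

\begin{lemma}\label{lem:M}
Let Assumption~\ref{ass} hold and let $L\geq\nr+1$.
\begin{enumerate}
\item[(i)] A pair $(w,p)\in L^2\times L^\infty$ with $w'\in W^{L-1,2}$ lies in $\B$ if and only if $M\Lambda_L(w')=0$ almost everywhere.
\item[(ii)] $\dim\ker M=L(\inp+\np\nw)+\nr\ny$.
\end{enumerate}
\end{lemma}

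\section{The Fundamental Lemma}\label{s:fl}
The data are a pair $(w,p)\in\B$ with $w'\in W^{L-1,2}(\I,\R^q)$. This is exactly the regularity needed to define the Gramian of depth $L$,
\begin{equation}\label{eq:gamma}
\Gamma:=\int_\I\Lambda_L(w')(t)\,\Lambda_L(w')(t)^\top\,\mathrm dt\in\R^{Lq\times Lq}.
\end{equation}

\subsection{The Data-Driven Representation}
The next result is~\cite[Thm.~5]{sv}, with our weaker Assumption~\ref{ass} in place of the one made there.

\begin{theorem}\label{thm:fl}
Let Assumption~\ref{ass} hold, let $L\geq\lag+1$, and suppose that the Gramian~\eqref{eq:gamma} of $(w,p)\in\B$ satisfies
\begin{equation}\label{eq:rank}
\rank\Gamma=L(\inp+\np\nw)+\ord.
\end{equation}
A pair $(\bar w,\bar p)\in W^{L-1,2}(\I,\R^\nw)\times W^{L-1,\infty}(\I,\R^\np)$ then belongs to $\B$ if and only if
\begin{equation}\label{eq:rep}
\Lambda_L\big(\col(\bar w,\bar p\otimes\bar w)\big)=\Gamma g
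\end{equation}
for some $g\in L^2(\I,\R^{Lq})$.
\end{theorem}

\begin{remark}\label{rem:P}
The proof is unchanged if the scheduling signals are confined to values in a set $\mathbb P\subseteq\R^\np$ containing $0$. If $A_{\nr,j}=0$ for $j\geq1$, as in~\cite{sv}, then $\mathbb P$ may be any nonempty set, because any constant in $\mathbb P$ can replace $0$ in Appendix~A.
\end{remark}

\begin{example}
With its time constant normalized, the RC circuit of~\cite[Ex.~1]{sv} obeys $y^{(1)}+c\,(py)^{(1)}+y-u=0$. For $c\neq0$ it violates the requirement $A_{\nr,1}=0$ of~\cite{sv}, but it satisfies Assumption~\ref{ass}. Confine the scheduling to $|cp|\leq\frac12$, so that the capacitance stays positive. The state $x=(1+cp)y$ and Lemma~\ref{lem:bounds} give $\ord=\lag=1$. For $L=2$,
\[
M=\begin{bmatrix}-1&1&0&0&0&1&0&c\end{bmatrix},
\]
and~\eqref{eq:rank} asks that $\rank\Gamma=7$, i.e., that the data span the hyperplane $\ker M\subset\R^8$.
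\end{example}

\subsection{Necessity of the Rank Condition}
The matrix $M$ also yields a converse, which plays no role in the proof of Theorem~\ref{thm:fl}.

\begin{proposition}\label{prop:nec}
Let Assumption~\ref{ass} hold, with $\nr\geq1$ and $A_{\nr,j}=0$ for $j\geq1$. Let $L\geq\lag+1$ and let $\Gamma$ be the Gramian~\eqref{eq:gamma} of $(w,p)\in\B$. If every $(\bar w,\bar p)\in\B\cap(W^{L-1,2}\times W^{L-1,\infty})$ can be written as in~\eqref{eq:rep}, then~\eqref{eq:rank} holds.
\end{proposition}

\begin{remark}
The hypothesis $\nr\geq1$ cannot be dropped. Take the static system $y=u$ with $\np=L=1$, and the data $u=y=1$, $p(t)=t$. Then $\im\Gamma=\{\col(a,a,b,b)\mid a,b\in\R\}$, so~\eqref{eq:rep} characterizes $\B$. However, $\rank\Gamma=2$, whereas~\eqref{eq:rank} asks for rank $3$.
\end{remark}

\section{Conclusion and future work}\label{s:conc}
Under Assumption~\ref{ass}, the continuous-time LPV Fundamental Lemma reduces to the identity $\im\Gamma=\ker M$. One inclusion holds because the data solve the system equation. Equality follows by counting dimensions, with the order and lag bounded through a single frozen system. Two questions that we have not addressed are the case of a singular $A_{\nr,0}$ and the design of inputs and scheduling signals that guarantee~\eqref{eq:rank} in advance.

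\begin{thebibliography}{99}
\bibitem{willems} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, no.~4, pp.~325--329, 2005.
\bibitem{markovsky} I.~Markovsky and F.~D\"orfler, ``Identifiability in the behavioral setting,'' \emph{IEEE Trans. Autom. Control}, vol.~68, pp.~1667--1677, 2023.
\bibitem{lopez} V.~G. Lopez and M.~A. M\"uller, ``On a continuous-time version of Willems' lemma,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2022.
\bibitem{rapisarda} P.~Rapisarda, M.~K. \c{C}aml{\i}bel, and H.~J. van Waarde, ``A `fundamental lemma' for continuous-time systems, with applications to data-driven simulation,'' \emph{Syst. Control Lett.}, 2023.
\bibitem{schmitz} P.~Schmitz, T.~Faulwasser, P.~Rapisarda, and K.~Worthmann, ``A continuous-time fundamental lemma and its application in data-driven optimal control,'' \emph{Syst. Control Lett.}, 2024, arXiv:2407.12179.
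\bibitem{othmane} A.~Othmane, P.~Schmitz, K.~Worthmann, and K.~Fla{\ss}kamp, ``A data-based image representation for continuous-time LTI systems,'' arXiv:2601.21606, 2026.
\bibitem{reis} T.~Reis, P.~Schmitz, and K.~Worthmann, ``From data pencils to image representations of continuous-time LTI systems,'' arXiv:2611.27276, 2026.
\bibitem{verhoek21} C.~Verhoek, R.~T\'oth, S.~Haesaert, and A.~Koch, ``Fundamental lemma for data-driven analysis of linear parameter-varying systems,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2021, arXiv:2103.16171.
\bibitem{verhoek26} C.~Verhoek, I.~Markovsky, S.~Haesaert, and R.~T\'oth, ``A behavioral approach for LPV data-driven representations,'' \emph{IEEE Trans. Autom. Control}, 2026.
\bibitem{sv} P.~Schmitz and C.~Verhoek, ``A continuous-time generalization of the LPV Fundamental Lemma,'' arXiv preprint, Sept. 2026.
\bibitem{petreczky17} M.~Petreczky, R.~T\'oth, and G.~Merc\`ere, ``Realization theory for LPV state-space representations with affine dependence,'' \emph{IEEE Trans. Autom. Control}, 2017, arXiv:1601.02777.
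\bibitem{petreczky23} M.~Petreczky, R.~T\'oth, and G.~Merc\`ere, ``Minimal realizations of input-output behaviors by LPV state-space representations with affine dependency,'' arXiv:2305.08508, 2023.
\bibitem{toth} R.~T\'oth, \emph{Modeling and Identification of Linear Parameter-Varying Systems}. Springer, 2010.
\end{thebibliography}

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:bounds}}
We may assume $\nr\geq1$. Let $\Y$ be the set of outputs that $\B$ allows for $u=0$ and $p=0$. By Assumption~\ref{ass}, it is the solution space of
\[
y^{(\nr)}+A_{\nr-1,0}\,y^{(\nr-1)}+\dots+A_{0,0}\,y=0.
\]
In companion form this is $z^{(1)}=Fz$ with $z=\Lambda_\nr(y)$, whose solutions, weak or classical, are $z(t)=e^{F(t-t_0)}z_0$. Hence the elements of $\Y$ are smooth, and
\begin{equation}\label{eq:iso}
\Y\to\R^{\nr\ny},\quad y\mapsto\Lambda_\nr(y)(t_0),\quad\text{is an isomorphism.}
\end{equation}

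If~\eqref{eq:ss} represents $\B$ with $n$ states, then every $y\in\Y$ has the form $\mathsf C(0)e^{\mathsf A(0)(t-t_0)}x_0$ with $x_0\in\R^n$. Thus $n\geq\dim\Y=\nr\ny$.

Suppose that $\B$ had a kernel representation of degree less than $\nr$. Setting $u=0$ and $p=0$ in it gives $\Y=\{y\in L^2\mid K\Lambda_\nr(y)=0\}$ for a constant matrix $K$. Evaluating at $t_0$ and using~\eqref{eq:iso} gives $K=0$. Then $\Y=L^2(\I,\R^\ny)$, which contradicts $\dim\Y<\infty$.\qed

\begin{remark}
The bound on the order persists if one admits other input--output partitions in~\eqref{eq:ss}, or any equation $\mathsf E(p)x^{(1)}+\mathsf F(p)x+\mathsf G(p)w=0$. Indeed, let $y\in\Y$ have a state trajectory with $x(t_0)=0$. Replacing $(x,y)$ by zero for $t<t_0$ gives another solution. The elements of $\Y$ are analytic, so this forces $y=0$. Each $y\in\Y$ is therefore a linear function of $x(t_0)$, and again $n\geq\dim\Y$.
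\end{remark}

\subsection*{B. Proof of Lemma~\ref{lem:M}}
(i) If $f$ denotes the left-hand side of~\eqref{eq:kernel}, then $M\Lambda_L(w')=\Lambda_{L-\nr}(f)$. This $L^2$ function vanishes if and only if $f=0$.

(ii) The columns of $M$ that multiply $y^{(\nr)},\dots,y^{(L-1)}$ form a square, block lower-triangular matrix with diagonal blocks $A_{\nr,0}=I_\ny$. So $M$ has full row rank, and $\dim\ker M=L(q-\ny)+\nr\ny$. Finally, $q-\ny=\inp+\np\nw$.\qed

\subsection*{C. Proof of Theorem~\ref{thm:fl}}
By Lemma~\ref{lem:bounds}, $L\geq\nr+1$, so Lemma~\ref{lem:M} applies. The data satisfy $M\Lambda_L(w')=0$, and hence $M\Gamma=0$ by~\eqref{eq:gamma}. On the other hand,~\eqref{eq:rank} and the two lemmas give
\[
\rank\Gamma\geq L(\inp+\np\nw)+\nr\ny=\dim\ker M.
\]
Therefore $\im\Gamma=\ker M$.

By the product rule, $\bar w'=\col(\bar w,\bar p\otimes\bar w)$ lies in $W^{L-1,2}$. Lemma~\ref{lem:M}(i) now says that $(\bar w,\bar p)\in\B$ if and only if $\Lambda_L(\bar w')(t)\in\im\Gamma$ for almost every $t$. This condition follows from~\eqref{eq:rep}, and it implies~\eqref{eq:rep} with $g:=\Gamma^\dagger\Lambda_L(\bar w')\in L^2(\I,\R^{Lq})$.\qed

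\subsection*{D. Proof of Proposition~\ref{prop:nec}}
As in Appendix~C, $L\geq\nr+1$ and $M\Gamma=0$. We first show that every row vector $\eta$ with $\eta\Gamma=0$ lies in the row space of $M$. By the triangular structure found in Appendix~B, we may subtract a combination of rows of $M$ so that $\eta$ vanishes at the positions of $y^{(\nr)},\dots,y^{(L-1)}$. It then suffices to show that $\eta=0$.

For polynomial $\bar u$ and $\bar p$, equation~\eqref{eq:kernel} is a monic linear differential equation for $\bar y$ with polynomial coefficients. It has a smooth solution on $\R$ for every choice of $\Lambda_\nr(\bar y)(t_0)$. Name the remaining blocks of $\eta$ as $a_k$, $b_k$ and $c_{k,j}$. Multiplying~\eqref{eq:rep} by $\eta$ shows that each such trajectory satisfies, at $t_0$,
\[
\sum_{k<\nr}a_k\bar y^{(k)}+\sum_{k<L}\Big(b_k\bar u^{(k)}+\sum_{j=1}^\np c_{k,j}(\bar p_j\bar w)^{(k)}\Big)=0.
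\]
Taking $\bar p=0$ gives $a_k=0$ and $b_k=0$ for all $k$. Suppose that some $c_{k,j}\neq0$, and choose one with $k$ maximal. Let $\bar p_j(t)=(t-t_0)^k/k!$ and let the other components of $\bar p$ vanish. The identity becomes $c_{k,j}\bar w(t_0)=0$. Since $\nr\geq1$, the vector $\bar w(t_0)$ is arbitrary, which is a contradiction. Thus $\eta=0$, and it follows that $\im\Gamma=\ker M$.

By Lemmas~\ref{lem:bounds} and~\ref{lem:M}(ii), it remains to show that $\ord\leq\nr\ny$. We use the standard observer form, as in~\cite[App.~C]{sv}. For $(\bar w,\bar p)\in L^2\times L^\infty$, define the distributions
\[
x_1:=R'_\nr\bar w',\qquad x_{k+1}:=x_k^{(1)}+R'_{\nr-k}\bar w',\quad 1\leq k\leq\nr.
\]
Then $x_{\nr+1}$ is the left-hand side of~\eqref{eq:kernel}. So $(\bar w,\bar p)\in\B$ if and only if $x_{\nr+1}=0$, in which case $x_\nr,\dots,x_1$ are successively seen to lie in $W^{1,2}$. The definition of $x_1$ reads $\bar y=x_1+(B_{\nr,0}+\sum_j\bar p_jB_{\nr,j})\bar u$. Substituting this in the recursion, with $x_{\nr+1}=0$, gives a representation~\eqref{eq:ss} of $\B$ with $\nr\ny$ states.\qed

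\end{document}
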